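# Shortest Markov Properties for Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph (DAG) model on $n$ variables is defined by fewer than $n$ conditional independence statements. For ancestral graphs, which allow for latent and selection variables, the known defining lists can be exponentially long. We determine, graph by graph, how much of this length is needed. For distributions with positive density, a graphical test selects from the ordered local Markov property its unique minimal sublist that implies the global Markov property. No list respecting the same ordering is shorter, and no list of any kind is shorter by more than a factor $n$. The length of our list also determines, within a factor $\binom n2$, the least number of DAG models whose intersection is the ancestral graph model. The saving over the ordered local property can be exponential. However, some models need exponentially many statements, and it is NP-hard to recognize them.

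## 1 INTRODUCTION

A graph specifies a statistical model through the conditional independence statements that it encodes. There are usually far too many of these to check, so one looks for a short list that implies the rest. For a DAG, one statement per vertex is enough. When some variables are unobserved or have been conditioned on, the independences among the others are described by a maximal ancestral graph (Richardson and Spirtes (2002)). In this paper we ask how many statements are then needed, and which ones. The following example shows that the answer is not apparent from the graph.

```
 (i)  x1 ──> c1 <── h1 ──┐        (ii)  x1 ──> c1 <──┐
      │                  v              │            v
      │                  y              │            y
      v                  ^              v            ^
      x2 ──> c2 <── h2 ──┘              x2 ──> c2 <──┘
```

Figure 1: (i) A DAG with latent variables $h_i$, drawn for $m=2$. (ii) Its maximal ancestral graph.

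Suppose that treatments $x_1,\dots,x_m$ are assigned in sequence, each in the light of the earlier ones. Treatment $x_i$ affects a marker $c_i$, which shares a hidden cause $h_i$ with the outcome $y$. No treatment affects the outcome. For each proper subset $I$ of $\{1,\dots,m\}$, the graph implies

$$y\perp\!\!\!\perp \{x_j: j\notin I\}\mid \{x_i,c_i: i\in I\}. \tag{1}$$

The ordered local Markov property of Richardson (2003) lists all $2^m-1$ of these statements. We will see that, for positive distributions, the $m$ statements with $|I|=m-1$ are enough. If zeros are permitted, none of the $2^m-1$ can be omitted.

There is a second way to pose the question. Ali and Richardson (2002) motivate ancestral graphs by a four-variable model that is not a DAG model, although it is the intersection of two. They close by asking about equivalence classes that contain a DAG, a question answered by Ali et al. (2005). For a general class, the least number of DAG models whose intersection is the given model measures how far the class is from containing a DAG. We show that this number and the length of a shortest list are governed by the same graphical quantity.

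Ali and Richardson (2002) prove a pairwise Markov property for joined graphs, as a step towards a global one. For maximal ancestral graphs, one statement per missing edge implies the global property under the intersection and composition axioms (Sadeghi and Lauritzen (2014); see also Kang and Tian (2009)). Composition holds for Gaussian distributions, but fails for binary ones. Without it, the closest results are the ordered local property of Richardson (2003), its refinement by Hu and Evans (2024), and the algorithm of Jeong et al. (2025), which lists the distinct local statements with polynomial delay. These works show that particular lists suffice. To our knowledge, none of those lists has been shown to be nearly shortest for every graph. Our lower bound applies to every graph and to all possible lists, however their sufficiency might be proved.

Section 2 gives the definitions. Section 3 characterizes the statements that we retain. Section 4 proves that they suffice and are optimal. Section 5 studies their number, Section 6 treats distributions with zeros, and Section 7 lists open questions.

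## 2 BASIC DEFINITIONS

### 2.1 VERTEX RELATIONS

Graphs have a vertex set $V$ of size $n\ge2$ and edges of the forms $-$, $\to$ and $\leftrightarrow$. If $a\to b$, then $a$ is a *parent* of $b$ and $b$ is a *child* of $a$. If $a\leftrightarrow b$, they are *spouses*. We write $\mathrm{pa}$, $\mathrm{ch}$, $\mathrm{sp}$, $\mathrm{an}$ and $\mathrm{de}$ for the parents, children, spouses, ancestors and descendants of a set. Every vertex is its own ancestor and descendant. We often write $y$ for $\{y\}$.

For $y\in A\subseteq V$, the *district* $\mathrm{dis}_A(y)$ consists of $y$ and the vertices joined to $y$ by bi-directed paths within $A$. Put

$$F(T)=T\cup\mathrm{pa}(T),\qquad F_A(y)=F(\mathrm{dis}_A(y)).$$

### 2.2 ANCESTRAL GRAPHS

**Definition 2.1** *A graph is "ancestral" if it has no directed cycle, no vertex is an ancestor of one of its spouses, and no endpoint of an undirected edge has a parent or a spouse.*

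Throughout, $\mathcal G$ is an ancestral graph and $U$ is the set of endpoints of its undirected edges. Write $\overline X=U\cup\mathrm{an}(X)$, and call $A$ *closed* if $\overline A=A$. For a closed set $A$, the *augmented graph* $A^a$ is the undirected graph on $A$ formed by taking the undirected edges of $\mathcal G$ and making each set $F_A(y)$, $y\in A\setminus U$, complete.

The following criterion may be taken as the definition of m-separation.

**Theorem 2.1** (Richardson and Spirtes (2002), Theorem 3.18) *For disjoint sets $X,Y,Z$, the sets $X$ and $Y$ are m-separated given $Z$ if and only if $Z$ separates them in $(\overline{X\cup Y\cup Z})^a$.*

The original statement uses the anterior set of $X\cup Y\cup Z$. Our set adds only undirected components with no edges to that set, which does not affect separation.

Two facts are immediate from the definitions.

**(A1)** If $A\subseteq B$ are closed, then $A^a$ is a subgraph of $B^a$, and $F_A(y)\subseteq F_B(y)$ for $y\in A$.

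**(A2)** If $A$ is closed and $y\in A\setminus U$ has no child in $A$, then $A\setminus y$ is closed and the neighbours of $y$ in $A^a$ are $F_A(y)\setminus y$.

An ancestral graph is *maximal* if every non-adjacent pair is m-separated by some set. Graphs with the same m-separations are *Markov equivalent*. Any ancestral graph can be made maximal in polynomial time, without changing its m-separations, by adding bi-directed edges (Richardson and Spirtes (2002)). We do not need to assume maximality.

### 2.3 MODELS AND DEFINING LISTS

A *statement* has the form $X\perp\!\!\!\perp Y\mid Z$, with $X,Y,Z$ disjoint. It is *vacuous*, and always holds, if $X$ or $Y$ is empty. A *semigraphoid* is a set of statements closed under symmetry and the following rules, in which juxtaposition denotes union.

- *Decomposition and weak union:* $X\perp\!\!\!\perp YY'\mid Z$ implies $X\perp\!\!\!\perp Y\mid Z$ and $X\perp\!\!\!\perp Y'\mid YZ$.
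- *Contraction:* the converse implication.

A *graphoid* is also closed under one further rule.

- *Intersection:* $X\perp\!\!\!\perp Y\mid Y'Z$ and $X\perp\!\!\!\perp Y'\mid YZ$ imply $X\perp\!\!\!\perp YY'\mid Z$.

The statements true of a distribution form a semigraphoid, and form a graphoid if the density is positive (Pearl (1988)).

**Definition 2.2** *Let $\mathcal P(\mathcal G)$ be the set of positive distributions on $\{-1,1\}^V$ that satisfy every m-separation of $\mathcal G$. A list of statements "defines" $\mathcal P(\mathcal G)$ if the positive binary distributions satisfying it are exactly those in $\mathcal P(\mathcal G)$. Let $s(\mathcal G)$ be the least length of such a list. Let $d(\mathcal G)$ be the least number of DAGs $\mathcal D_i$ on $V$ with $\bigcap_i\mathcal P(\mathcal D_i)=\mathcal P(\mathcal G)$.*

Both numbers depend only on the Markov equivalence class. We use binary variables because they already give the lower bounds. The upper bounds will hold for every graphoid.

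A statement that holds throughout $\mathcal P(\mathcal G)$ must be an m-separation. Indeed, the m-separations of $\mathcal G$ are those induced by some DAG with latent and selection variables (Richardson and Spirtes (2002), Section 6). That DAG has a positive binary distribution whose only independences are its d-separations (Meek (1995)). Given any statement that is not an m-separation, conditioning on a suitable value of the selection variables and marginalizing yields a member of $\mathcal P(\mathcal G)$ that violates it.

### 2.4 BLOCKS AND KEYS

Fix a total order $\prec$ in which $U$ comes first and parents precede children. Let $W_y=\{v:v\preceq y\}$.

**Definition 2.3** *For $y\notin U$, a "$y$-block" is a set $T=\mathrm{dis}_A(y)$, where $A$ is closed and $y\in A\subseteq W_y$.*

A block determines $y$, which is its last vertex. A closed set $A\subseteq W_y$ gives the block $T$ exactly when it contains $T$ and no other spouse of $T$. Equivalently,

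$$\overline T\subseteq A\subseteq A(T),\qquad\text{where } A(T)=W_y\setminus\mathrm{de}(\mathrm{sp}(T)\setminus T).$$

By (A2), the statement

$$L(T):\qquad y\perp\!\!\!\perp A(T)\setminus F(T)\mid F(T)\setminus y$$

is an m-separation. When $U=\emptyset$, these statements form the ordered local Markov property of Richardson (2003), in its reduced form. Blocks are the ancestral c-components of Jeong et al. (2025).

For the undirected part we use the usual local statements: each $u\in U$ is independent of its non-neighbours in $U$ given its neighbours in $U$. Let $\Sigma_U$ consist of those that are not vacuous.

An *exit* of a $y$-block $T$ is a vertex of $W_y\setminus A(T)$ all of whose parents lie in $A(T)$. Exits have two properties.

**(E1)** Every exit $v$ is a spouse of a vertex in $T$. Otherwise the closed set $A(T)\cup v$ would also give the block $T$.

**(E2)** A closed subset of $W_y$ that is not contained in $A(T)$ contains an exit, namely its first vertex outside $A(T)$.

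**Definition 2.4** *A "key" of a $y$-block $T$ is a set $S$ with $F(T)\subsetneq S\subseteq A(T)$ such that*

$$S\subseteq F_{\overline{S\cup v}}(y)\quad\text{for every exit } v \text{ of } T.$$

*A block is "critical" if it has a key. We write $\mathcal C=\{L(T):T\text{ is critical}\}$.*

Thus a key contains vertices that $L(T)$ separates from $y$, but adding any one exit makes all of them neighbours of $y$ in the augmented graph.

In Figure 1, with $y$ last, the $y$-blocks are $T_I=\{y\}\cup\{c_i:i\in I\}$, and $L(T_I)$ is statement (1). The exits are the $c_j$ with $j\notin I$. Adding $c_j$ enlarges $F(T_I)$ by $c_j$ and $x_j$ only. Hence $T_I$ has a key exactly when a single index lies outside $I$.

## 3 CHARACTERIZING THE CRITICAL BLOCKS

**Lemma 3.1** *Whether a given block is critical can be decided in polynomial time.*

**Proof:** Put $S_0=A(T)$ and $S_{i+1}=S_i\cap\bigcap_v F_{\overline{S_i\cup v}}(y)$, where $v$ ranges over the exits. By induction and (A1), each $S_i$ contains $F(T)$ and every key. The sequence stabilizes within $n$ steps, and its limit is either $F(T)$ or a key. ∎

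Say that $X\perp\!\!\!\perp Y\mid Z$ *covers* $S$ if $S\subseteq X\cup Y\cup Z$ and $S$ meets both $X$ and $Y$. The sets covered by m-separations are the constrained sets of Hu and Evans (2020, 2024). Covering is detected by parity distributions, a device used by Geiger et al. (1991).

**Lemma 3.2** *For $|S|\ge2$, let $P_S$ have mass function $2^{-n}(1+\frac12\prod_{v\in S}\xi_v)$ on $\{-1,1\}^V$. Then $P_S$ violates a statement if and only if the statement covers $S$.*

**Proof:** If $S\not\subseteq X\cup Y\cup Z$, the margin on $X\cup Y\cup Z$ is uniform. If $S$ misses $X$, then $X$ is independent of all other variables, and similarly for $Y$. Otherwise, given $Z$, the products over $S\cap X$ and over $S\cap Y$ each have mean zero, while their product has mean $\pm\frac12$. ∎

Since $L(T)$ covers every key $S$ of $T$, we have $P_S\notin\mathcal P(\mathcal G)$. The next lemma shows that any m-separation able to exclude $P_S$ must reveal $T$.

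**Lemma 3.3** *Suppose the m-separation $X\perp\!\!\!\perp Y\mid Z$ covers a key $S$ of the $y$-block $T$, and let $B=\overline{X\cup Y\cup Z}$. Then $B\cap W_y\subseteq A(T)$, and*

$$T=\mathrm{dis}_{B\cap W_y}(y). \tag{2}$$

**Proof:** The set $B\cap W_y$ is closed and contains $S$. If it is not contained in $A(T)$, it contains an exit $v$ by (E2). Then $S\subseteq F_{\overline{S\cup v}}(y)\subseteq F_B(y)$, so $S$ is complete in $B^a$. As $S$ meets both $X$ and $Y$, this contradicts Theorem 2.1. Hence $\overline T\subseteq B\cap W_y\subseteq A(T)$, which gives (2). ∎

### 3.1 TWO KINDS OF CRITICAL BLOCK

For $x\prec y$, a *minimal $(x,y)$-separator* is an inclusion-minimal subset of $W_y\setminus\{x,y\}$ that meets every bi-directed path from $x$ to $y$ within $W_y$. It may be empty. The following lemma will be used for counting in Section 5.

**Lemma 3.4** *If $T$ is a critical $y$-block, then for some $x\prec y$ one of the following holds:*

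*(i) $T$ is the district of $y$ in $W_y\setminus\mathrm{de}(N\cup\mathrm{ch}(x))$, for a minimal $(x,y)$-separator $N$;*

*(ii) $x\in\overline T$, and $T$ is maximal among the $y$-blocks with $x\notin F(T)$.*

*Conversely, every block satisfying (ii) is critical.*

**Proof:** Let $S$ be a key. First suppose that $S\subseteq\overline T$, and take $x\in S\setminus F(T)$. If $T'\supsetneq T$ is a $y$-block, then $\overline{T'}$ contains an exit $v$ of $T$ by (E2). Thus $\overline{S\cup v}\subseteq\overline{T'}$, and $x\in F(T')$. So (ii) holds.

Otherwise, let $x$ be the last vertex of $S\setminus\overline T$. It has no child in $\overline S$, so the closed set $A=A(T)\setminus\mathrm{de}(\mathrm{ch}(x))$ contains $\overline S$. Now $\mathrm{dis}_A(y)=T$ and $x\notin T$, so $W_y\setminus A$ contains a minimal $(x,y)$-separator $N$. The set $A'=W_y\setminus\mathrm{de}(N\cup\mathrm{ch}(x))$ is closed and contains $A$.

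If $A'\ne A$, the first vertex of $A'\setminus A$ is an exit. Since $S$ is a key, $x\in F_{A'}(y)$. But $x$ has no child in $A'$, so $x\in\mathrm{dis}_{A'}(y)$, contrary to the choice of $N$. Hence $A'=A$, and (i) holds.

Finally, suppose (ii) holds and put $S=F(T)\cup x$. For any exit $v$, the block $\mathrm{dis}_{\overline{S\cup v}}(y)$ strictly contains $T$ by (E1). Maximality gives $x\in F_{\overline{S\cup v}}(y)$, so $S$ is a key. ∎

## 4 OPTIMALITY OF THE CRITICAL STATEMENTS

Given a semigraphoid, call a closed set $A$ *good* if every separation in $A^a$ belongs to the semigraphoid. By Theorem 2.1, all m-separations hold once all closed sets are good. We first isolate the familiar step that leads from local to global properties (Lauritzen et al. (1990), Richardson (2003)).

**Lemma 4.1** *Let $A$ be closed, with last vertex $y\notin U$. If $A\setminus y$ is good and $y\perp\!\!\!\perp A\setminus F_A(y)\mid F_A(y)\setminus y$, then $A$ is good.*

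**Proof:** Let $Z$ separate $X$ from $Y$ in $A^a$. By decomposition, we may enlarge $X$ and $Y$ so that the three sets partition $A$. The complete set $F_A(y)$ misses one of $X$ and $Y$, say $Y$. Weak union gives $Y\perp\!\!\!\perp y\mid (X\cup Z)\setminus y$. As $A\setminus y$ is good, (A1) gives $Y\perp\!\!\!\perp X\setminus y\mid Z\setminus y$. By contraction, $Y\perp\!\!\!\perp X\cup y\mid Z\setminus y$. This is the claim if $y\in X$, and implies it by weak union if $y\in Z$. ∎

An *ordered list* is a set of m-separations of the form $y\perp\!\!\!\perp X\mid Z$, with $y\notin U$ and $X\cup Z$ preceding $y$. We can decide exactly which ordered lists suffice.

**Theorem 4.1** *For an ordered list $\Sigma$, the following are equivalent:*

*(a) every graphoid containing $\Sigma\cup\Sigma_U$ contains all m-separations of $\mathcal G$;*

*(b) $\Sigma\cup\Sigma_U$ defines $\mathcal P(\mathcal G)$;*

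*(c) every key of every block is covered by a member of $\Sigma$.*

**Proof:** Clearly (a) implies (b). If $S$ is a key, then $P_S$ lies outside $\mathcal P(\mathcal G)$, and it satisfies $\Sigma_U$ because $S\not\subseteq U$. So (b) implies (c) by Lemma 3.2.

Assume (c), and fix a graphoid containing $\Sigma\cup\Sigma_U$. The set $U$ is good, since the local and global properties of an undirected graph are equivalent for graphoids (Pearl (1988)). We proceed along the order. Let $y\notin U$, and assume that all closed subsets of $W_y\setminus y$ are good. By Lemma 4.1 and decomposition, it suffices to prove $L(T)$ for every $y$-block $T$. We use downward induction on $T$, so we may assume $L(T')$ for all $y$-blocks $T'\supsetneq T$.

Choose $S$ inclusion-minimal subject to

$$F(T)\subseteq S\subseteq A(T),\qquad y\perp\!\!\!\perp A(T)\setminus S\mid S\setminus y. \tag{3}$$

The set $A(T)$ qualifies, so $S$ exists. We must show that $S=F(T)$. Suppose not.

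*Step 1: If $S\subseteq C\subseteq A(T)$, $X\subseteq C\setminus F(T)$ and $y\perp\!\!\!\perp X\mid C\setminus(X\cup y)$, then $X\cap S=\emptyset$.*

This is the usual Markov boundary argument. Suppose $x\in X\cap S$. Weak union gives $y\perp\!\!\!\perp x\mid C\setminus\{x,y\}$, and (3) gives $y\perp\!\!\!\perp C\setminus S\mid S\setminus y$. By intersection and decomposition, $y\perp\!\!\!\perp x\mid S\setminus\{x,y\}$. Contraction with (3) shows that $S\setminus x$ also satisfies (3), contrary to minimality.

*Step 2: $S$ is a key of $T$.*

Let $v$ be an exit, and put

$$B=\overline{S\cup v},\qquad T'=\mathrm{dis}_B(y),\qquad X=B\setminus F(T').$$

By (E1), $T'\supseteq T\cup v$. So $L(T')$ holds, and decomposition gives

$$y\perp\!\!\!\perp X\mid F(T')\setminus y.$$

The set $B\setminus v$ lies in the closed set $A(T)$, which omits $v$. Thus $v$ has no child in $B$. By (A2), its neighbours in $(B\setminus y)^a$ lie in $F_{B\setminus y}(v)\subseteq F(T')\setminus y$. Since $B\setminus y$ is good,

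$$v\perp\!\!\!\perp X\mid F(T')\setminus\{y,v\}.$$

Contraction and decomposition now give $y\perp\!\!\!\perp X\mid F(T')\setminus\{y,v\}$. Step 1, with $C=B\setminus v$, yields $X\cap S=\emptyset$. That is, $S\subseteq F_B(y)$, as required.

*Step 3: A contradiction.*

By (c), some statement $y'\perp\!\!\!\perp X\mid Z$ in $\Sigma$ covers $S$. Both $y$ and $y'$ are then the last vertex of $S$, so $y'=y$. Put $C=X\cup Z\cup y$. By Lemma 3.3, $\overline C\subseteq A(T)$ and $\mathrm{dis}_{\overline C}(y)=T$. The vertices of $F(T)\setminus y$ are therefore neighbours of $y$ in $\overline C^{\,a}$, so none of them lies in $X$. Step 1 gives $X\cap S=\emptyset$, although the statement covers $S$.

Hence $S=F(T)$, and (3) is $L(T)$. This completes both inductions and proves (a). ∎

We come to the main result.

**Theorem 4.2** *Let $\mathcal G$ be an ancestral graph on $n$ vertices, ordered as in Section 2.4, and let $c=|\mathcal C|+|\Sigma_U|$.*

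*(i) A distribution with positive density satisfies all m-separations of $\mathcal G$ if and only if it satisfies $\mathcal C\cup\Sigma_U$.*

*(ii) If $\Sigma$ is an ordered list and $\Sigma\cup\Sigma_U$ defines $\mathcal P(\mathcal G)$, then $|\Sigma|\ge|\mathcal C|$. If, further, $\Sigma$ consists of statements $L(T)$, then $\Sigma\supseteq\mathcal C$.*

*(iii) We have*

$$d(\mathcal G)\le s(\mathcal G)\le c\le\min\Big\{n\,s(\mathcal G),\ \tbinom n2\,d(\mathcal G)\Big\}.$$

**Proof:** (i) The statement $L(T)$ covers all keys of $T$, so Theorem 4.1 applies.

For the remaining parts, choose a key $S_T$ for each critical block $T$.

(ii) Each $S_T$ is covered by a member of $\Sigma$. That member determines the last vertex $y$ of $T$, as in Step 3, and then determines $T$ by (2). So distinct critical blocks need distinct members. If the member is $L(T')$, then (2) says that $T'=T$.

(iii) If $\mathcal G$ has only vacuous m-separations, all the quantities are zero. Otherwise $s(\mathcal G),d(\mathcal G)\ge1$ by Lemma 3.2.

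Any single statement $X\perp\!\!\!\perp Y\mid Z$ defines a DAG model: order the vertices as $Z$, $X$, $Y$ and then the rest, and include every edge except those between $X$ and $Y$. Hence $d(\mathcal G)\le s(\mathcal G)$. Part (i) gives $s(\mathcal G)\le c$.

Now take any defining list. Its members are m-separations, by Section 2.3. It excludes each $P_{S_T}$, so it covers each $S_T$. By (2), one statement accounts for at most one critical $y$-block for each $y\notin U$. Thus $|\mathcal C|\le(n-|U|)\,s(\mathcal G)$. Since $|\Sigma_U|\le|U|$, we obtain $c\le n\,s(\mathcal G)$.

Finally, take DAGs whose models intersect in $\mathcal P(\mathcal G)$. Let $\mathcal D$ be one of them, with topological order $v_1,\dots,v_n$. Its model is defined by the statements

$$v_i\perp\!\!\!\perp\{v_1,\dots,v_{i-1}\}\setminus\mathrm{pa}_{\mathcal D}(v_i)\mid\mathrm{pa}_{\mathcal D}(v_i),$$

all of which are m-separations of $\mathcal G$. If the $i$th covers $S_T$, then $T=\mathrm{dis}_{B_i\cap W_y}(y)$, where $B_i=\overline{\{v_1,\dots,v_i\}}$.

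The sets $B_i$ increase with $i$. So, for fixed $y$, the critical blocks accounted for by $\mathcal D$ form a chain of non-empty proper subsets of $W_y$. There are at most $|W_y|-1$ of them. Summing over $y\notin U$ and over the DAGs,

$$|\mathcal C|\le\Big(\tbinom n2-\tbinom{|U|}2\Big)\,d(\mathcal G).$$

Also $|\Sigma_U|\le\binom{|U|}2$, because $\Sigma_U$ is empty when $|U|\le2$. The last inequality follows. ∎

Since $s(\mathcal G)$ is an invariant of the equivalence class, little is gained by searching for a favourable member or ordering.

**Corollary 4.1** *Over all members of a Markov equivalence class and all admissible orderings, $c$ varies by at most a factor $n$.*

Theorem 2.1 also holds for acyclic directed mixed graphs (Richardson (2003)). The proofs above therefore apply to those graphs as well, with $U=\emptyset$.

## 5 THE NUMBER OF CRITICAL STATEMENTS

We first treat a class that includes bi-directed graphs and multivariate regression chain graphs.

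**Theorem 5.1** *Suppose no vertex of $\mathcal G$ is an ancestor of another vertex in its own district. Let $\mu$ count the pairs $(y,N)$ in which $N$ is a non-empty minimal $(x,y)$-separator for some $x\prec y$. Then*

$$\mu\le|\mathcal C|\le\mu+n(n-1),$$

*and $\mathcal C$ can be listed in time polynomial in $n+s(\mathcal G)$.*

**Proof:** Fix $y\notin U$ and let $\Delta=\mathrm{dis}_{W_y}(y)$. For $X\subseteq\Delta$, the hypothesis gives $\overline X\cap\Delta=\mathrm{de}(X)\cap\Delta=X$. Hence the $y$-blocks are exactly the bi-directed-connected subsets of $\Delta$ that contain $y$.

Let $N$ be a non-empty minimal $(x,y)$-separator. Let $T$ and $K$ be the districts of $y$ and $x$ in $\Delta\setminus N$. By minimality, each vertex of $N$ has a spouse in both $T$ and $K$. In particular, $T$ determines $N$. We have $K\subseteq A(T)\setminus F(T)$, and every exit of $T$ lies in $N$ by (E1). So $F(T)\cup K$ is a key. This gives $\mu$ critical blocks in all.

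In Lemma 3.4(i), a vertex $x\in\Delta$ yields one of these blocks. A vertex $x\notin\Delta$ has $N=\emptyset$ and yields at most one further block. In Lemma 3.4(ii), $T$ must be the district of $y$ in $\Delta\setminus(x\cup\mathrm{ch}(x))$. So each pair $x\prec y$ contributes at most two further blocks.

The minimal separators of two given vertices can be listed with polynomial delay (Takata (2010)). There are at most $n\mu+n^2$ candidates to generate, and $\mu\le n\,s(\mathcal G)$ by Theorem 4.2. Each candidate is tested by Lemma 3.1. ∎

For example, the non-empty minimal separators of a bi-directed forest are single vertices, so a bi-directed tree has $|\mathcal C|=O(n^2)$. Consider the tree with centre $o$ and legs $o\leftrightarrow a_i\leftrightarrow b_i$, for $1\le i\le m$ and $m\ge2$. Under any ordering, its ordered local property has at least $3^{m-2}$ non-vacuous statements. To see this, let $y$ be the last vertex. Form a block from $o$ and the leg containing $y$, if there is one. Omit another leg entirely, and add any initial segment of each remaining leg.

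In the other direction, join $x$ to $y$ by $m$ disjoint bi-directed paths, each with three interior vertices, and put $y$ last. Then $n=3m+2$ and $\mu\ge3^m$. This model is not the intersection of fewer than $3^m/\binom n2$ DAG models, although $\binom n2$ statements define its Gaussian counterpart.

For general graphs, it is hard to tell these two kinds of behaviour apart.

**Theorem 5.2** *There is a constant $\gamma>0$ for which it is NP-hard to distinguish maximal ancestral graphs with $s(\mathcal G)\le n^3$ from those with $d(\mathcal G)\ge2^{\gamma n}$. Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm always finds a defining list in time polynomial in $n+s(\mathcal G)$.*

**Proof:** Let $\varphi$ be a 3-CNF formula in variables $p_1,\dots,p_k$. Call a set of literals *forbidden* if it is a pair $\Lambda_i=\{p_i,\neg p_i\}$, or if it consists of the negations of the literals of a clause. The satisfying assignments are the sets of literals that meet every $\Lambda_i$ and contain no forbidden set.

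Take the literals as vertices, together with $x$, $y$ and $z$. Put $\Lambda_0=\{y\}$ and $\Lambda_{k+1}=\{z\}$, and build $\mathcal G$ as follows.

1. For $0\le i\le k$, make $\Lambda_i\cup\Lambda_{i+1}$ complete with bi-directed edges.
2. For each forbidden set $Q$, add a bi-directed path that starts at $y$, passes through new vertices $a_{Q,p}$ for $p\in Q$, and ends at a new vertex $b_Q$.
3. Add the edges $a_{Q,p}\to p$ and $x\to b_Q\to z$.

The graph is ancestral. Order it with $y$ last. Its bi-directed part is chordal, so every induced subgraph of that part has at most $n$ minimal separators. Lemma 3.4(i) therefore yields at most $n\binom n2$ blocks.

A vertex of $\overline T\setminus F(T)$ starts a directed path of length at least two into $T$. So the vertex in Lemma 3.4(ii) must be our $x$, and $T$ must contain $z$ but no $b_Q$. For $w\ne y$, the set $W_w$ omits $y$, so the district of $z$ in $W_w$ contains no $b_Q$. That district is then the only possible $w$-block of kind (ii).

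Now let $T$ be a $y$-block containing $z$ and no $b_Q$. Being connected, it meets every $\Lambda_i$. If it contained a forbidden set $Q$, the whole path from $y$ to $b_Q$ would lie in $\overline T$, and so $b_Q\in T$. Thus the literals in $T$ form a satisfying assignment.

Conversely, let $\alpha$ be a satisfying assignment. The closure of $\alpha\cup\{y,z\}$ omits an interior vertex from each path of step 2. So the district of $y$ in that closure contains $\alpha$ and $z$ but no $b_Q$. Extend it to a maximal $y$-block $T$ with $x\notin F(T)$. This block is critical by Lemma 3.4, and its set of literals is exactly $\alpha$.

It follows that $c\le n\binom n2+n\le n^3$ if $\varphi$ is unsatisfiable, and that $c$ is always at least the number of satisfying assignments. Given a formula of size $\ell$, first add $\ell$ unused variables. Then $n=O(\ell)$, and if the formula is satisfiable, Theorem 4.2 gives $d(\mathcal G)\ge2^\ell/\binom n2$. This exceeds $2^{\gamma n}$ for a suitable $\gamma$ and all large $\ell$. Making $\mathcal G$ maximal changes neither $s$ nor $d$.

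An algorithm as in the last assertion would stop within a fixed polynomial time on the unsatisfiable instances. On large satisfiable instances, it could not write its output in that time. ∎

## 6 DISTRIBUTIONS WITH ZEROS

Positivity was used for the undirected part and in Step 1 of Theorem 4.1. Without it there is still a unique shortest sublist, but we have no graphical description of its members.

In this section $U=\emptyset$, and models consist of all distributions with finite state spaces. Let $s^*$ and $d^*$ be the corresponding versions of $s$ and $d$. Call a $y$-block $T$ *indispensable* if there is a distribution on $W_y$ in which all closed subsets of $W_y\setminus y$ are good, $L(T')$ holds for all $y$-blocks $T'\supsetneq T$, and $L(T)$ fails. Let $\mathcal C^*$ consist of the statements $L(T)$ for these blocks.

**Theorem 6.1** *The list $\mathcal C^*$ defines the model. No defining ordered list is shorter, and every defining list of statements $L(T)$ contains it. Moreover,*

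$$d^*\le s^*\le|\mathcal C^*|\le\min\Big\{n\,s^*,\ \tbinom n2\,d^*\Big\}.$$

**Proof:** Sufficiency follows from Lemma 4.1, by induction along the order and downward induction on blocks.

Let $T$ be an indispensable $y$-block, and take a distribution as in the definition. We modify it by additive secret sharing. Identify the states of $y$ with $\mathbb Z_r$. Give each $t\in T\setminus y$ an additional coordinate $\varepsilon_t$, uniform on $\mathbb Z_r$ and independent of everything else. Add $\sum_t\varepsilon_t$ to the value of $y$, and make all variables after $y$ constant. Call the result $P_T$.

Under $P_T$, the closed subsets of $W_y\setminus y$ remain good. For $y$-blocks $T'\supseteq T$, the truth of $L(T')$ is unchanged, since that statement conditions on every $\varepsilon_t$. In particular, $P_T$ lies outside the model.

Let $A\subseteq W_y$ be closed and contain $y$. If $T\not\subseteq A$, some $\varepsilon_t$ is unobserved, so $y$ is independent of $A\setminus y$. If $\mathrm{dis}_A(y)\supsetneq T$, then $L(\mathrm{dis}_A(y))$ holds. In both cases $A$ is good by Lemma 4.1.

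Suppose $P_T$ violates an m-separation $X\perp\!\!\!\perp Y\mid Z$, and let $B=\overline{X\cup Y\cup Z}$. Deleting the constant variables after $y$ leaves a violated separation of $(B\cap W_y)^a$. So $B\cap W_y$ is not good, which forces $y\in B$ and (2). If the violated statement is ordered, its last vertex must be $y$, because later variables are constant. The proofs of Theorem 4.2(ii) and (iii) now apply, with "covers $S_T$" replaced by "is violated by $P_T$". ∎

In Figure 1, every block $T_I$ with $I\ne\{1,\dots,m\}$ is indispensable. Let $y$ and all $x_j$ with $j\notin I$ equal one fair coin, and let the other variables be constant. The closed sets omitting $y$ are good, because the treatments are pairwise adjacent. The statement for any larger block conditions on a copy of the coin, and so holds. But (1) fails. Thus $s^*\ge(2^m-1)/(2m+1)$.

For positive distributions, order the treatments first and the markers next. Each marker then has one block, the treatments have no critical blocks, and $y$ has $m$. So $s\le2m$, and positivity alone changes the answer exponentially.

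## 7 Conclusions and Future Work

For positive distributions, the critical statements are the shortest ordered Markov property of an ancestral graph, once its undirected part is accounted for. Their number determines, up to polynomial factors, two invariants of the Markov equivalence class: the length of a shortest defining list, and the number of DAG models needed to express the model. When the critical list is exponentially long, so is every other.

Several questions remain open. Can the indispensable blocks of Section 6 be recognized from the graph? For which graphs beyond those of Theorem 5.1 can the critical statements be listed in time polynomial in their number? Finally, our results concern exact independence. If a distribution is bounded away from zero and nearly satisfies the critical statements, how close must it be to the model?
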